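# Armijo Line-search Can Make Accelerated Gradient Descent Optimal under Non-uniform Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with an Armijo line-search (GD-LS) adapts to objectives whose curvature decreases with the loss. Vaswani and Babanezhad (2025) quantified this under the condition $\|\nabla^2 f\|\le L_0+L_1f$, and later work accelerated their convex rate using known problem constants. We determine the optimal oracle complexity, up to constant factors, for convex functions satisfying $\|\nabla^2 f\|\le\ell(f-f^*)$, where $\ell$ is any continuous, non-decreasing, doubling function. The upper bound is attained by one accelerated Armijo method (AGD-LS) that does not know $\ell$. The lower bound holds for all randomized first-order methods. For affine $\ell$, the optimal rate replaces the logarithm of the initial sub-optimality by its square root, and AGD-LS attains it without knowing any problem constant. The same method is also optimal when the curvature is affine in the gradient norm.

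## 1 Introduction

The Armijo test (Armijo, 1966) accepts a gradient step when it decreases the objective sufficiently. Since the test is local, it allows long steps wherever the curvature is small. Vaswani and Babanezhad (2025) showed that this can improve the rate of convergence when $f\ge0$, $\|\nabla^2f\|\le L_0+L_1f$ and $\|\nabla f\|\le\nu f+\omega$. Let $R$ bound the initial distance to a minimizer, and let $\Delta$ bound the initial sub-optimality. For convex $f$, their main theorem guarantees accuracy $\epsilon$ after
$$O\Big(\frac{(L_0+L_1\omega)R^2}{\epsilon}+(1+\nu)L_1R^2\Big(1+\frac{f^*}{\epsilon}\Big)\ln\frac{\Delta}{\epsilon}\Big)$$
iterations of GD-LS. Related curvature conditions were studied by Liu et al. (2025), Alimisis et al. (2025) and Vaswani et al. (2026).

Set $H:=\max\{L_0+L_1f^*,\,L_1\epsilon\}$. Lobanov (2026, Thm. 5) obtained the accelerated rate
$$O\Big(\sqrt{HR^2/\epsilon}+\big(1+\sqrt{L_1}R\big)\big(1+\ln(\Delta/\epsilon)\big)\Big)$$
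with a method that is given $H,L_1,R,\Delta$ and $\epsilon$. Thm. 7 of that paper gives an $\Omega(\sqrt{L_1}R/\ln^{3/2}(L_1R^2))$ lower bound for linear-span methods. We find the exact rate, for general curvature growth as well as affine growth, and show that a line-search can attain it.

**Contribution 1.** In Sec. 3, we propose AGD-LS, which uses one Armijo test per iteration to set both the step length and the momentum. Thm. 1 bounds its complexity under any curvature profile $\ell$ in terms of an explicit quantity $\mathcal T$. Every function and gradient evaluation is counted.

**Contribution 2.** In Sec. 4, we prove that every randomized first-order method needs $\Omega(\mathcal T)$ oracle calls. Hence $1+\mathcal T$ is the minimax complexity, jointly in $\ell,R,\Delta$ and $\epsilon$.

**Contribution 3.** In Sec. 5.1, we specialize to the class of Vaswani and Babanezhad. After one initial line-search, and without knowing $L_0,L_1,f^*,R,\Delta$ or $\epsilon$, AGD-LS needs
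$$O\Big(1+\sqrt{HR^2/\epsilon}+\min\Big\{\sqrt{L_1R^2\,\ln(1+L_1\Delta/H)},\ (L_1R^2)^{3/5}\Big\}\Big)$$
oracle calls. This is optimal whenever $L_1\epsilon\le L_0+L_1f^*$ and $\Delta\ge16\epsilon$.

Lobanov (2026, App. F) also considers affine $\ell$ with an unrestricted initial gap. Thm. 19 there is a lower bound for deterministic methods, presented as matching. We have not been able to compare with its full statement, and we claim no priority for the exponent $3/5$ in that special case. Our claims concern general $\ell$, the sharp dependence on $\Delta$, randomized methods, and adaptation to unknown constants.

**Contribution 4.** In Sec. 5.2, we obtain the optimal rates when the curvature grows as a power of the sub-optimality. In Sec. 5.3, we consider the condition $\|\nabla^2f\|\le L_c+L_g\|\nabla f\|$ of Zhang et al. (2020). The upper and lower bounds of Rudomanov et al. (2026) for this class differ by a factor $\ln(2+L_gR)$ in one term. AGD-LS matches their lower bound, again without knowing any constant.

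## 2 Problem Formulation

We minimize a twice-differentiable $f:\mathbb R^d\to\mathbb R$ with $f^*:=\inf f>-\infty$, starting from $\theta_0$. An oracle call returns $f(\theta)$ and $\nabla f(\theta)$. We write $\delta(\theta):=f(\theta)-f^*$.

**Assumption 1.** For all $\theta$, $\|\nabla^2f(\theta)\|\le\ell(\delta(\theta))$. Here $\ell:[0,\infty)\to(0,\infty)$ is continuous and non-decreasing, and $\ell(2s)\le K\ell(s)$ for all $s$ and some constant $K$.

**Assumption 2.** $f$ is convex, it has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le R$, and $\delta(\theta_0)\le\Delta$. We allow $\Delta=\infty$.

The condition $\|\nabla^2f\|\le L_0+L_1f$ implies Assn. 1 with $\ell(s)=H+L_1s$ and $K=2$. We do not need the condition involving $\nu$ and $\omega$. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $K$.

Fix $0<\epsilon\le\Delta$ and define
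$$S(s):=\int_{\epsilon/2}^{s}\frac{\ell(t)}{t^2}\,dt,\qquad W(s):=\int_0^s\frac{dt}{\sqrt{t\,\ell(t)}}.$$
For $\lambda>0$, set
$$\mathcal T_\lambda:=\sup_{\epsilon\le s\le\Delta}\ \min\Big\{R\sqrt{\lambda S(s)},\ \frac{R^2}{W(s)^2}\Big\},\qquad \mathcal T:=\mathcal T_1. \tag{1}$$
The integral $S(s)$ measures the cost of descending from sub-optimality $s$ to $\epsilon$. The integral $W(s)$ measures the radius of a ball that must fit inside $\{\delta\le s\}$. The next lemma makes the latter precise. We always use the Armijo condition with constant $1/2$:
$$f(\theta-\eta\nabla f(\theta))\le f(\theta)-\tfrac{\eta}{2}\|\nabla f(\theta)\|^2. \tag{2}$$

**Lemma 1.** Under Assn. 1:

(a) Eq. (2) holds for all $0\le\eta\le1/\ell(\delta(\theta))$.

(b) The map $\theta\mapsto W(\delta(\theta))$ is $\sqrt2$-Lipschitz.

(c) If $f$ is convex, $f(y)\ge f(u)$, $\nabla f(y)\neq0$ and $n=\nabla f(y)/\|\nabla f(y)\|$, then
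$$\sqrt2\,\langle n,y-u\rangle\ge W(\delta(y))-W(\delta(u)).$$

All proofs are in the supplementary material.

## 3 Accelerated GD with Armijo Line-search

As a baseline, we first sharpen the main theorem of Vaswani and Babanezhad (2025) in its own, possibly non-convex, setting. As in that paper, GD-LS takes the largest step-size that satisfies the Armijo condition.

**Proposition 1.** Suppose that Assn. 1 holds, that $\delta(\theta_0)\le\Delta<\infty$, and that the iterates of GD-LS satisfy $\|\nabla f(\theta_t)\|^2\ge\delta(\theta_t)^2/Q$. Then at most $4KQ\,S(\Delta)$ iterates have $\delta(\theta_t)>\epsilon$.

For affine $\ell$, this is at most $8Q\,(2H/\epsilon+L_1\ln(2\Delta/\epsilon))$. Thus $\nu$, $\omega$ and the logarithm multiplying $f^*/\epsilon$ are unnecessary. Rates of this type are known for tuned step-sizes (Liu et al., 2025; Alimisis et al., 2025). For convex $f$ one may take $Q=R^2$, and $\mathcal T$ is at most the square root of the resulting bound.

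We now describe the accelerated method. It couples an iterate $\theta_t$ with an auxiliary point $v_t$ (Nesterov, 1983; Allen-Zhu and Orecchia, 2017). The coupling weight $\tau_t$ doubles when the Armijo test succeeds and halves when it fails. Carmon et al. (2022) used a multiplicative update in a similar way to avoid bisection in Monteiro–Svaiter acceleration.

**Algorithm 1: $\mathrm{Run}(r,T)$.** Set $\alpha=r/\sqrt T$, $v_0=\theta_0$ and $\tau_0=1$. For $t=0,\dots,T-1$:

1. Set $y_t=(\theta_t+\tau_tv_t)/(1+\tau_t)$ and $G_t=\|\nabla f(y_t)\|$. If $G_t=0$, stop and return the minimizer $y_t$.
2. Set $n_t=\nabla f(y_t)/G_t$, $\ b_t=\langle n_t,v_t-y_t\rangle$ and $m_t=\max\{\alpha,-b_t\}$.
3. Set $v_{t+1}=v_t-(\alpha^2/m_t)\,n_t$ and $\sigma_t=2\tau_t(b_t+m_t)$.
4. *Success.* If $f(y_t-\sigma_tn_t)\le f(y_t)-\sigma_tG_t/2$, set $\theta_{t+1}=y_t-\sigma_tn_t$ and $\tau_{t+1}=2\tau_t$.
5. *Failure.* Otherwise, let $\theta_{t+1}$ be whichever of $\theta_t,y_t$ has the smaller value, and set $\tau_{t+1}=\tau_t/2$.

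Return $\theta_T$.

The outer loop enlarges the radius $r$ when the output has moved far from $\theta_0$. Related displacement tests appear in Chen et al. (2019) and Carmon and Hinder (2022).

**Algorithm 2: AGD-LS.** Given $r_0>0$, set $(r,T)=(r_0,1)$. Repeat the following steps, keeping the best output so far.

1. Compute $\theta=\mathrm{Run}(r,T)$, always starting from $\theta_0$.
2. If $\|\theta-\theta_0\|>3r$, set $(r,T)\leftarrow(2r,1)$. Otherwise, set $T\leftarrow2T$.

**Theorem 1.** Suppose that Assn. 1 and 2 hold and $0<r_0\le R$. Let $I=\lceil\log_2(R/r_0)\rceil$. Then AGD-LS finds a point with $\delta(\theta)\le\epsilon$ within
$$O\Big((1+I)^2+\sum_{i=0}^{I}\mathcal T_{2^{-i}}\Big)$$
oracle calls. In particular, with $r_0=R$ it needs $O(1+\mathcal T)$ calls.

*Proof sketch.* Take $r=R$. The update of $v_t$ forces most iterations to be "near", in a sense defined in App. B. At a near failure, the hyperplane through $y_t$ normal to $n_t$ passes within $D\asymp R/\sqrt T$ of $\theta^*$. By Lemma 1(c), this happens only at sub-optimalities $s$ with $W(s)\lesssim D$, which gives the second term in (1).

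A near failure at sub-optimality $s$ also requires $\tau_t\gtrsim s/(D^2\ell(s))$. Failures must be balanced by successes, and a near success divides the sub-optimality by $1+\Omega(\tau_t)$. Counting over dyadic ranges of the sub-optimality gives $T\lesssim D^2S(s)$, which is the first term in (1). ∎

**Armijo initialization.** When $R$ is unknown, one line-search supplies $r_0$. Starting from any guess $\eta_{\rm init}$, double or halve it to find an $\eta$ that satisfies (2) at $\theta_0$ while $2\eta$ does not. This costs $O(1+|\log_2(\eta/\eta_{\rm init})|)$ calls, once. Set $r_0=\eta\|\nabla f(\theta_0)\|/2$. We show in App. B that
$$1\le R/r_0\le 4R^2\,\ell(\delta(\theta_0))/\delta(\theta_0). \tag{3}$$
In general, not knowing $R$ multiplies $\mathcal T$ by at most $1+I$. In Sec. 5.1 and 5.3, it costs only a constant factor.

## 4 A Matching Lower Bound

**Theorem 2.** There is a constant $c=c(K)>0$ with the following property. Let $\ell$ be as in Assn. 1, let $R>0$ and $\Delta\ge16\epsilon$, and let $d$ be sufficiently large. Consider any randomized method that makes fewer than $\lfloor c\mathcal T\rfloor$ oracle calls. Then there is a $C^\infty$ function satisfying Assn. 1 and 2 on which its output has $\delta>\epsilon$ with probability at least $1/2$.

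*Proof sketch.* We take a maximum of $N$ one-dimensional convex ramps along hidden orthonormal directions. Each ramp reaches zero within distance $O(D)$, where $D=R/\sqrt N$. Assn. 1 permits a ramp of height $s$ when $D\gtrsim W(s)$. We then smooth the maximum at a scale that depends on its value. If consecutive heights have relative spacing of order $s/(D^2\ell(s))$, each query reveals at most one direction. There is room for about $D^2S(s)$ such heights, and the two resulting constraints on $N$ give (1). ∎

The use of a smoothed maximum follows Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015). Lobanov (2026, App. F.4) also smooths a maximum of coordinate functions for affine $\ell$. The random directions, and a norm term that handles distant queries, follow Woodworth and Srebro (2016) and Diakonikolas and Guzmán (2019). The additional ingredient here is Lemma 5, a value-dependent smoothing that preserves convexity for general $\ell$.

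## 5 AGD-LS for Specific Curvature Conditions

### 5.1 Curvature affine in the function value

**Corollary 1.** Suppose that Assn. 2 holds and $\|\nabla^2f\|\le L_0+L_1f$ with $L_1>0$. Set
$$H=\max\{L_0+L_1f^*,L_1\epsilon\},\qquad \rho=\sqrt{L_1}R,\qquad \Lambda=\ln(1+L_1\Delta/H).$$
After the Armijo initialization, AGD-LS reaches accuracy $\epsilon$ within
$$O\Big(1+\sqrt{HR^2/\epsilon}+\min\{\rho\sqrt\Lambda,\ \rho^{6/5}\}\Big)$$
calls. If $L_1\epsilon\le L_0+L_1f^*$ and $\Delta\ge16\epsilon$, this is optimal up to constants among randomized first-order methods.

For example, logistic regression with features of norm at most one has $L_0=0$ and $L_1\le8$ (Vaswani and Babanezhad, 2025, Prop. 1). Suppose that a minimizer exists and $R\geq1$. Take $\epsilon=f^*$ and $\Delta=\delta(\theta_0)\ge2f^*$, so that $\Lambda=\ln(f(\theta_0)/f^*)$. Their bound for GD-LS is $O(R^2\Lambda)$, and Thm. 5 of Lobanov (2026) gives $O(R\Lambda)$. Cor. 1 gives $O(R\sqrt\Lambda)$.

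### 5.2 Curvature growing as a power

Liu et al. (2025) proposed the profile $\ell(s)=H_0+H_1s^p$. Let $s_*=(H_0/H_1)^{1/p}$ be the level at which its two terms agree, and let $\rho=R\sqrt{H_0/s_*}$.

**Corollary 2.** Let $H_0,H_1,p>0$, $\epsilon\le s_*\le\Delta$ and $\Delta\ge16\epsilon$. Up to constants depending on $p$, the minimax complexity is
$$1+\sqrt{\frac{H_0R^2}{\epsilon}}+\begin{cases}0,&p<1,\\ \min\{\rho\sqrt{\ln(1+\Delta/s_*)},\ \rho^{6/5}\},&p=1,\\ \min\{\rho\,(\Delta/s_*)^{(p-1)/2},\ \rho^{2}\},&p>1.\end{cases}$$

Thus affine growth is a threshold. For $p<1$, the region of large curvature adds only a constant factor to the cost. For $p>1$ and an unrestricted initial gap, every method pays the unaccelerated cost $\rho^2$.

### 5.3 Curvature affine in the gradient norm

**Theorem 3.** Suppose that Assn. 2 holds and $\|\nabla^2f\|\le L_c+L_g\|\nabla f\|$. After the Armijo initialization, AGD-LS reaches accuracy $\epsilon$ within $O(1+\sqrt{L_cR^2/\epsilon}+L_gR)$ calls.

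For $L_cR^2\ge\epsilon$ and $\Delta=\infty$, Rudomanov et al. (2026, Thm. 4.10) prove a lower bound of the same order for randomized methods that observe values and gradients. Their upper bound (Thm. 3.7) is $O(\sqrt{L_cR^2/\epsilon}+(1+L_gR)\ln(2+L_gR))$, and it requires $L_c,L_g,R$ and $\epsilon$. Thm. 3 removes both the logarithm and these inputs. Their method, like that of Lobanov (2026, Thm. 5), uses only gradients, whereas AGD-LS also uses function values.

## 6 Conclusion

We characterized the dimension-free complexity of convex minimization when the curvature is bounded by a doubling function of the sub-optimality. Given $R$, one Armijo-based method is optimal for every such function. For the two affine conditions in Sec. 5.1 and 5.3, it attains the stated optimal rates without knowing $R$. We do not know whether $R$ can be dropped at constant cost for every $\ell$, or whether Prop. 1 is optimal for non-convex objectives.

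---

# Supplementary Material

## Organization of the Appendix

Apps. A, B, C and D contain the proofs for Sec. 2, 3, 4 and 5, respectively. We repeatedly use two consequences of monotonicity and doubling. For $0\le s'<s$,
$$W(s)-W(s')\ge\frac{s-s'}{\sqrt{s\,\ell(s)}},\qquad \frac{\ell(s)}{s}\le K\int_{s/2}^s\frac{\ell(t)}{t^2}\,dt. \tag{4}$$

## A Proofs for Sec. 2

**Proof of Lemma 1.** (a) Let $g=\nabla f(\theta)\ne0$, $L=\ell(\delta(\theta))$ and $\phi(\eta)=f(\theta-\eta g)$. Let $\eta_1\in(0,\infty]$ be the first positive zero of $\phi'$. On $[0,\eta_1)$ the function $\phi$ decreases, so $\phi''\le L\|g\|^2$ and $\phi'(\eta)\le-(1-L\eta)\|g\|^2$. Hence $\eta_1\ge1/L$. Integrating gives (2) for $\eta\le1/L$.

(b) Taking $\eta=1/L$ in (2) gives $\|\nabla f\|^2\le2\delta\,\ell(\delta)$. So the continuous function $W\circ\delta$ has gradient norm at most $\sqrt2$ where $\delta>0$, and it vanishes elsewhere.

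(c) This is the hyperplane argument of Nesterov (2018, Sec. 3.2). By convexity, $h:=\langle n,y-u\rangle\ge0$. Since $\langle n,u+hn-y\rangle=0$, convexity also gives $f(u+hn)\ge f(y)$. Now apply (b) to $u$ and $u+hn$. ∎

## B Proofs for Sec. 3

**Proof of Prop. 1.** Write $\delta_t=\delta(\theta_t)$ and $\gamma_t=\delta_t^2/(4Q\ell(\delta_t))$. Lemma 1(a) gives $2\gamma_t\le\delta_t-\delta_{t+1}\le\delta_t$. Hence, for the $t$ with $\delta_t>\epsilon$, the intervals $[\delta_t-\gamma_t,\delta_t]$ are disjoint subsets of $[\epsilon/2,\Delta]$. Each contributes at least $\gamma_t\ell(\delta_t/2)/\delta_t^2\ge1/(4KQ)$ to $S(\Delta)$. ∎

**Proof of Eq. (3).** Let $G=\|\nabla f(\theta_0)\|$. Eq. (2) and convexity give $r_0G\le\delta(\theta_0)\le RG$. Since $2\eta$ violates (2), Lemma 1(a) gives $r_0>G/(4\ell(\delta(\theta_0)))$. Combining these proves (3). ∎

### B.1 Invariants of a run

**Lemma 2.** Let $f$ be convex, and suppose that $\mathrm{Run}(r,T)$ completes all $T$ iterations.

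(a) For all $t$, $f(\theta_{t+1})\le\min\{f(\theta_t),f(y_t)\}$. At a success, $f(\theta_t)-f(\theta_{t+1})\ge\tau_tm_tG_t$.

(b) Let $u$ satisfy $f(u)\le f(\theta_T)$, and define
$$h_t=\langle n_t,y_t-u\rangle,\qquad w_t=\frac{b_t+m_t+h_t}{m_t},\qquad B^2=\|\theta_0-u\|^2+3r^2.$$
Then $h_t,w_t\ge0$ and $\sum_{t<T}w_t\le B^2/(2\alpha^2)$. Moreover, $\|\theta_t-u\|\le B$ and $\tau_t\le2B/\alpha$ for all $t\le T$.

*Proof.* (a) Since $y_t-\theta_t=\tau_t(v_t-y_t)$, convexity gives $f(\theta_t)\ge f(y_t)-\tau_tb_tG_t$. At a success,
$$f(\theta_{t+1})\le f(y_t)-\tau_t(b_t+m_t)G_t,\qquad b_t+m_t\ge0.$$
These inequalities give both claims at a success. At a failure, the first claim holds by definition.

(b) By (a) and convexity, $G_th_t\ge f(y_t)-f(u)\ge0$. Hence $h_t,w_t\ge0$. Since $m_t\ge\alpha$,
$$\|v_{t+1}-u\|^2=\|v_t-u\|^2-\frac{2\alpha^2}{m_t}(b_t+h_t)+\frac{\alpha^4}{m_t^2}\le\|v_t-u\|^2-2\alpha^2w_t+3\alpha^2.$$
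Summing and using $T\alpha^2=r^2$ bounds $\sum_t w_t$ and gives $\|v_t-u\|\le B$.

At a success, $G_th_t\ge f(y_t)-f(\theta_{t+1})\ge\sigma_tG_t/2$. Thus $h_t\ge\sigma_t/2$, and
$$\|\theta_{t+1}-u\|^2=\|y_t-u\|^2-\sigma_t(2h_t-\sigma_t)\le\|y_t-u\|^2.$$
Since $y_t$ lies between $\theta_t$ and $v_t$, induction gives $\|\theta_t-u\|\le B$.

Finally, at a success, $B\ge\langle n_t,\theta_t-u\rangle=h_t-\tau_tb_t\ge\tau_tm_t\ge\tau_t\alpha$. The weight increases only at successes, and $\tau_0=1\le B/\alpha$. This proves the bound on $\tau_t$. ∎

### B.2 The length of a stalled run

Call a run *stalled* if $r\le2R$, $\|\theta_T-\theta_0\|\le3r$ and $\delta_T:=\delta(\theta_T)>\epsilon$. Fix such a run and set
$$\lambda=\min\{1,r/R\},\qquad u=(1-\lambda)\theta_T+\lambda\theta^*,\qquad e_t=f(\theta_t)-f(u),\qquad D=40\alpha.$$
Then $\|u-\theta_0\|\le4r$. By convexity and $r\le2\lambda R$,
$$e_T\ge\lambda\delta_T>0,\qquad D\le80\lambda R/\sqrt T. \tag{5}$$
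Lemma 2 therefore applies with $B^2\le19r^2$.

Call iteration $t$ *near* if $w_t\le40$, and *far* otherwise. Since $\sum_t w_t\le19T/2$, at most $T/4$ iterations are far. For every $t$, we have $G_th_t\ge f(y_t)-f(u)\ge e_{t+1}$.

At a near success, $h_t\le40m_t$. Hence Lemma 2(a) gives
$$e_t\ge(1+\tau_t/40)\,e_{t+1}. \tag{6}$$
At a failure, $\sigma_t>0$, which forces $m_t=\alpha$. So at a near failure $b_t+m_t+h_t\le D$, and
$$b_t\le D,\qquad h_t\le D,\qquad \sigma_t\le2\tau_tD,\qquad G_t\ge e_{t+1}/D. \tag{7}$$

The *level* of iteration $t$ is $\lfloor\log_2(e_{t+1}/e_T)\rfloor$. It is non-negative and non-increasing in $t$. Let $J$ be the highest level that contains a near failure, with $J=-1$ if there is none. Let $\underline\tau_j$ be the minimum of $1$ and the weights $\tau_t$ of the near failures at level $j$.

The next lemma balances successes against failures, in the spirit of Cartis and Scheinberg (2018).

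**Lemma 3.** A stalled run satisfies $T\lesssim1+\sum_{j=0}^J1/\underline\tau_j$, with an absolute constant.

*Proof.* Let $k=\log_2(9\sqrt T)$. By Lemma 2, $\log_2\tau_t\le k$ for all $t$. The number of successes minus the number of failures equals $\log_2\tau_T$. Hence
$$T\le k+2\,\#\{\text{failures}\}. \tag{8}$$

Fix a non-empty level $j\le J$. Its iterations form an interval $t_1\le t<t_2$. Write $\log_2^+=\max\{\log_2,0\}$ and let $\phi(\tau)=\log_2^+(2\tau/\underline\tau_j)$. Within this interval:

- A near failure decreases $\phi(\tau_t)$ by exactly $1$.
- A far failure does not increase it.
- A success increases it by at most $1$, and only if $\tau_t>\underline\tau_j/4$.

We have $e_{t_1+1}/e_{t_2}<2$. By (6) and the inequality $\log_2(1+x)\ge x$ on $[0,1]$, the interval contains at most $1+160/\underline\tau_j$ near successes with $\tau_t>\underline\tau_j/4$. Also, $\log_2^+\tau\le\phi(\tau)\le\log_2^+\tau+2/\underline\tau_j$. So the number of near failures at level $j$ is at most
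$$\log_2^+\tau_{t_1}-\log_2^+\tau_{t_2}+\#\{\text{far successes at level }j\}+163/\underline\tau_j.$$
The intervals are consecutive, so the logarithms telescope when we sum over $j\le J$. Adding the far failures gives
$$\#\{\text{failures}\}\le k+T/4+163\sum_{j=0}^J1/\underline\tau_j.$$
By (8), $T\le6\log_2(9\sqrt T)+652\sum_{j=0}^J1/\underline\tau_j$, which implies the claim. ∎

**Lemma 4.** Under Assn. 1 and 2, a stalled run satisfies $T\lesssim1+\ln(1/\lambda)+\mathcal T_\lambda$.

*Proof.* By Lemma 3, we may assume $J\ge0$. Set $\bar e_j=2^je_T$ and $s_j=\delta(u)+\bar e_j$. An iteration at level $j$ has $s_j\le\delta(\theta_{t+1})<2s_j$. In particular, $\epsilon<\delta_T=s_0\le s_J\le\Delta$.

**Step 1: the highest level.** Let $t$ be a near failure at level $J$, so that $\delta(y_t)\ge s_J$. Since $\langle n_t,y_t-\theta_T\rangle\ge0$, Lemma 1(c) gives
$$D\ge h_t\ge\lambda\langle n_t,y_t-\theta^*\rangle\ge\lambda W(s_J)/\sqrt2.$$
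By (5),
$$T\lesssim R^2/W(s_J)^2. \tag{9}$$
Applying Lemma 1(c) to $u$ instead gives $\sqrt2D\ge W(s_j)-W(\delta(u))$ for all $j\le J$. By (4),
$$2D^2\ell(s_j)/\bar e_j\ge\bar e_j/s_j\qquad(j\le J). \tag{10}$$

**Step 2: the weight at a near failure.** Let $t$ be a near failure at level $j$.

If $\delta(y_t)\le4s_j$, then Lemma 1(a) gives $\sigma_t>G_t/\ell(4s_j)$. By (7), $1/\tau_t\le2D^2\ell(4s_j)/\bar e_j$.

If $\delta(y_t)>4s_j$, then $\theta_{t+1}=\theta_t$ and $\delta(\theta_t)<2s_j$. By (7), Lemma 1(c) and (4),
$$\tau_tD\ge\tau_tb_t=\langle n_t,y_t-\theta_t\rangle\ge\frac{W(4s_j)-W(2s_j)}{\sqrt2}\ge\sqrt{\frac{s_j}{2\ell(4s_j)}}.$$
Since $s_j\ge\bar e_j$, this gives $1/\tau_t^2\le2D^2\ell(4s_j)/\bar e_j$.

Together, the two cases show that
$$1/\underline\tau_j\le\max\{1,\ 2K^2D^2\ell(s_j)/\bar e_j\}. \tag{11}$$

**Step 3: summing over levels.** By (5), at most $1+\log_2(1/\lambda)$ levels have $\bar e_j<\delta_T$. These levels have $s_j\le2\delta_T$, so their terms $\ell(s_j)/\bar e_j$ sum to at most
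$$\frac{2\ell(2\delta_T)}{e_T}\le\frac{2K\ell(\delta_T)}{\lambda\delta_T}\lesssim\frac{S(s_J)}{\lambda}.$$

The other levels $j\le J$ have $s_j\le2\bar e_j$. For them, (10), (11) and (4) give
$$1/\underline\tau_j\lesssim D^2\ell(\bar e_j)/\bar e_j\lesssim D^2\int_{\bar e_j/2}^{\bar e_j}\ell(t)\,t^{-2}\,dt.$$
These intervals have disjoint interiors and lie in $[\epsilon/2,s_J]$. Lemma 3 and (5) now yield
$$T\lesssim1+\ln(1/\lambda)+\frac{D^2S(s_J)}{\lambda}\lesssim1+\ln(1/\lambda)+\frac{\lambda R^2S(s_J)}{T}.$$
Thus $T\lesssim1+\ln(1/\lambda)+R\sqrt{\lambda S(s_J)}$. Combining this with (9) completes the proof. ∎

### B.3 Proof of Thm. 1

Lemma 2(b) with $u=\theta^*$ gives $\|\theta_T-\theta_0\|\le R+\sqrt{R^2+3r^2}$. This is at most $3r$ when $r\ge R$. Hence AGD-LS uses only the radii $r=2^{I-i}r_0<2R$ with $0\le i\le I$. For such a radius, $2^{-i}\le\lambda\le2^{1-i}$.

Consider the runs up to and including the first one that reaches accuracy $\epsilon$. At each radius, all of these runs except the last are stalled. The horizons double, and each iteration uses two oracle calls. So the cost at that radius is at most a constant times one plus the length of its longest stalled run.

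By Lemma 4 and $\mathcal T_{2\lambda}\le\sqrt2\,\mathcal T_\lambda$, this cost is $O(1+i+\mathcal T_{2^{-i}})$. Summing over $i$ proves the theorem. ∎

## C Proofs for Sec. 4

We first regularize $\ell$. Replace it by $s\mapsto\int\ell(sv)\varphi(v)\,dv$, where $\varphi$ is a fixed smooth density supported in $[1/2,1]$. The new profile lies between $\ell/K$ and $\ell$, so the function class shrinks and $\mathcal T$ changes by at most a constant factor. It is still continuous, non-decreasing and $K$-doubling.

Writing the new profile as $\int\ell(t)\varphi(t/s)s^{-1}dt$ and differentiating shows that it is smooth on $(0,\infty)$. It also shows that, for some $K'=K'(K)\ge1$,
$$0\le s\,\ell'(s)\le K'\ell(s),\qquad s^2|\ell''(s)|\le K'\ell(s).$$
Set
$$\beta=\frac1{6K^2K'^2},\qquad a=\frac{\sqrt\beta}{4}\le\frac1{9K},\qquad P(s)=\int_0^s\frac{dt}{\ell(t)}.$$

We use the following classical criterion.

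**(F)** Let $\phi$ be continuous on an open convex set. Suppose that at every $x$ there is a vector $p$ with $\phi(x+h)\ge\phi(x)+\langle p,h\rangle-o(\|h\|^2)$. Then $\phi$ is convex.

Otherwise, for a small $\eta>0$ and a suitable affine $l$, the function $\phi+\eta\|\cdot\|^2-l$ would have an interior maximum on some segment. Adding the inequalities for $h$ and $-h$ at that point gives a contradiction.

### C.1 Value-dependent smoothing

**Lemma 5.** Let $E:\mathbb R^d\to[0,\infty)$ be convex and Lipschitz. Suppose that $\|g\|\le2a\sqrt{\ell(E(z)^2)}$ for all $z$ and all $g\in\partial E(z)$. Define $F$ by
$$P(F(x))=\min_z\Big\{P(E(z)^2)+\tfrac12\|x-z\|^2\Big\}.$$

(a) The minimizer $z$ is unique. With $s=E(z)^2$, it satisfies $x-z=2\sqrt s\,g/\ell(s)$ for some $g\in\partial E(z)$. Moreover, $s\le F(x)\le E(x)^2$.

(b) $F$ is convex and $\sqrt F$ is Lipschitz.

(c) On any open ball where $\ell(F)\le L$, the function $L\|\cdot\|^2-F$ is convex.

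*Proof.* Write $\Phi=P(E^2)$, and let $M(x)$ be the minimum above. Since $0\le M\le\Phi$, the function $F=P^{-1}(M)$ is well defined and $F\le E^2$.

Take any $z$ with $s=E(z)^2>0$ and any $g\in\partial E(z)$. Set
$$p=\frac{2\sqrt s}{\ell(s)}\,g,\qquad\kappa=\frac{\ell(s)}{2s}-\ell'(s).$$
Then
$$\|p\|^2\le\frac{\beta s}{\ell(s)},\qquad|\kappa|\le\frac{K'\ell(s)}s,\qquad|\kappa|\,\|p\|^2\le\frac12. \tag{12}$$
Use $E(z+h)\ge\sqrt s+\langle g,h\rangle$ and expand $t\mapsto P(t^2)$ to second order at $\sqrt s$. This gives
$$\Phi(z+h)\ge\Phi(z)+\langle p,h\rangle+\tfrac\kappa2\langle p,h\rangle^2-o(\|h\|^2). \tag{13}$$
Points with $E(z)=0$ minimize $\Phi$. Hence (F) shows that $\Phi+\frac14\|\cdot\|^2$ is convex.

(a) The objective defining $M(x)$ is therefore $\frac12$-strongly convex. As for any Moreau envelope, its minimizer $z$ is unique and $2$-Lipschitz in $x$, and $\nabla M(x)=x-z$. The optimality condition gives $x-z=p$ for some $g\in\partial E(z)$, with $p=0$ if $s=0$.

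We have $0\le P(F(x))-P(s)=\|p\|^2/2$. On the other hand, $P((1+K\beta)s)-P(s)\ge\beta s/\ell(s)$. By (12),
$$s\le F(x)\le(1+K\beta)s\le2s. \tag{14}$$

(b) By (14), $\|\nabla F\|=\ell(F)\|p\|\le2K\sqrt F\,\|g\|$. So $\sqrt F$ is Lipschitz.

For convexity, we check (F). The condition is trivial where $F(x)=0$, so assume $s>0$. Let $z+q$ be the minimizer at $x+h$, so that $\|q\|\le2\|h\|$. Write $A=\langle p,h\rangle$. By (13),
$$M(x+h)\ge M(x)+A+\tfrac12\big[\kappa\langle p,q\rangle^2+\|h-q\|^2\big]-o(\|h\|^2).$$
The minimum of the bracket over all $q$ is $\kappa A^2/(1+\kappa\|p\|^2)$. By (12), this is at least $(\kappa-2\kappa^2\|p\|^2)A^2$.

The first two derivatives of $P^{-1}$ at $M(x)$ are $\ell(F)$ and $\ell(F)\ell'(F)$, where $F=F(x)$. Hence
$$F(x+h)\ge F+\ell(F)A+\tfrac{\ell(F)}2\big[\ell'(F)+\kappa-2\kappa^2\|p\|^2\big]A^2-o(\|h\|^2).$$
By (14), $|\ell'(F)-\ell'(s)|\le K^2K'\beta\,\ell(s)/s$. So the last bracket is at least
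$$\frac{\ell(s)}s\Big(\frac12-K^2K'\beta-2K'^2\beta\Big)\ge0.$$

(c) Keeping $z$ fixed gives $M(x+h)\le M(x)+A+\|h\|^2/2$. If $s>0$, then $\ell'(F)\|p\|^2\le KK'\beta\le1$. Expanding $P^{-1}$ gives
$$F(x+h)\le F+\ell(F)A+\ell(F)\|h\|^2+o(\|h\|^2).$$
The same bound holds if $s=0$, because then $p=0$ and $(P^{-1})'(0)=\ell(0)$. Now apply (F) to $L\|\cdot\|^2-F$. ∎

### C.2 Proof of Thm. 2

Take $\theta_0=0$. We construct a convex function with Hessian at most $4\ell(\delta)$ and a minimizer of norm $3R$. Composing it with $\theta\mapsto\theta/2$ gives Assn. 1 and a minimizer of norm $6R$. This suffices, since replacing $R$ by $R/6$ changes $\mathcal T$ by a factor of at most $36$.

**Step 1: parameters.** Choose a finite $\hat s$ at which the minimum in (1), with $\lambda=1$, is at least $\mathcal T/2$. Let $\bar s=\min\{\max\{\hat s,8\epsilon\},\Delta/2\}$. Then $\bar s\ge8\epsilon$ and $\hat s/2\le\bar s\le8\hat s$.

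A change of variables gives $W(\bar s)\le\sqrt8\,W(\hat s)$. The integrals of $\ell(t)/t^2$ over adjacent dyadic intervals are comparable, so $S(\hat s)\lesssim\int_{4\epsilon}^{\bar s}\ell(t)t^{-2}dt$.

Let $N=\lfloor c\mathcal T\rfloor$, which we may assume is positive, and let $D=R/\sqrt N$. Then $D^2\ge W(\hat s)^2/(2c)$ and $N/D^2\le4c^2S(\hat s)$. For small enough $c=c(K)$, it follows that
$$W(\bar s)\le aD,\qquad\frac{32KN}{D^2}\le\int_{4\epsilon}^{\bar s}\frac{\ell(t)}{t^2}\,dt. \tag{15}$$

Define heights by $t_1=\sqrt{\bar s}$ and
$$t_{i+1}=(1-\gamma_i)\,t_i,\qquad\gamma_i=\frac{4Kt_i^2}{D^2\ell(t_i^2)}.$$
By (4), $\sqrt{s/\ell(s)}\le W(s)$ for all $s$. Hence $\gamma_i\le4Ka^2\le1/4$. This gives $t_{i+1}^2\ge t_i^2/2$ and
$$\int_{t_{i+1}^2}^{t_i^2}\frac{\ell(t)}{t^2}\,dt\le2\gamma_it_i^2\cdot\frac{4\ell(t_i^2)}{t_i^4}=\frac{32K}{D^2}.$$
By (15), $t_N^2\ge4\epsilon$.

**Step 2: the ramps.** Let $\psi_i:\mathbb R\to[0,\infty)$ solve
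$$\psi_i(0)=t_i,\qquad\psi_i'=\min\Big\{t_i/D,\ a\sqrt{\ell(\psi_i^2)}\Big\}$$
while it is positive, and extend it by zero to the left. Its inverse is obtained by integrating the reciprocal of the slope.

The slope is non-decreasing in the value, so $\psi_i$ is convex. It is also non-decreasing and $(t_i/D)$-Lipschitz. It reaches zero within distance $D+W(t_i^2)/(2a)\le2D$ of the origin. Comparing inverses gives $\psi_i\le\psi_1$ on $[0,\infty)$.

For orthonormal vectors $u_1,\dots,u_N\in\mathbb R^d$ and $1\le k\le N$, define
$$E_k(z)=\max\Big\{\psi_1(2\|z\|-9R),\ \max_{i\le k}\psi_i(\langle u_i,z\rangle)\Big\}.$$
Each subgradient of $E_k$ is a convex combination of subgradients of its active pieces. So $E_k$ satisfies the hypothesis of Lemma 5. Let $F_k$ be its smoothing.

We have $F_k\le F_N$ and $F_N(0)\le\bar s$. The point $x^*=-3D\sum_iu_i$ has norm $3R$. Since $D\le R$, both $E_N$ and $F_N$ vanish within distance $D/2$ of $x^*$.

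**Step 3: later directions are hidden.** Let
$$\xi=\tfrac D4\min_{i\le N}\gamma_i\le\tfrac D{16},\qquad B_0=9R+\psi_1(9R)/\sqrt{\ell(0)}.$$
Neither quantity depends on $d$. We claim that
$$F_N(x)=F_k(x)\ge2\epsilon\quad\text{if }\|x\|>B_0\ \text{ or }\ \max_{j\ge k}|\langle u_j,x\rangle|\le\xi. \tag{16}$$
Let $z$ be the minimizer defining $F_k(x)$, and let $t=E_k(z)$. It suffices to show that $E_N(z)=t$ and $t^2\ge2\epsilon$. Indeed, using $z$ in the definition of $F_N(x)$ then gives $F_N(x)\le F_k(x)$.

*Case 1: $\|x\|>B_0$.* If $\|z\|\le9R$, then $t\le\psi_1(9R)$, and (12) would give $\|x\|\le B_0$. Hence $\|z\|>9R$. The norm term then dominates all $N$ ramps, and it is at least $t_1$.

*Case 2: $\max_{j\ge k}|\langle u_j,x\rangle|\le\xi$.* By Lemma 5(a),
$$x-z=\eta\Big(\mu z+\sum_{i\le k}\mu_iu_i\Big),\qquad\eta=\frac{2t}{\ell(t^2)},$$
where $\mu\ge0$ and $0\le\mu_i\le\min\{t_i/D,\ a\sqrt{\ell(t^2)}\}$. Taking inner products with the directions gives
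$$|\langle u_j,z\rangle|\le\xi\quad(j>k),\qquad|\langle u_k,z\rangle|\le\xi+\eta\mu_k.$$
Thus, for $j>k$,
$$\psi_j(\langle u_j,z\rangle)\le t_{k+1}(1+\gamma_k/4)\le t_k(1-3\gamma_k/4).$$
It remains to show that $t\ge t_k(1-3\gamma_k/4)$, which also gives $t^2\ge t_k^2/2\ge2\epsilon$.

We may assume $t<t_k$. The Lipschitz bound on $\psi_k$ gives
$$t\ge\psi_k(\langle u_k,z\rangle)\ge t_k\big(1-(\xi+\eta\mu_k)/D\big). \tag{17}$$
First, $\eta\mu_k\le2at/\sqrt{\ell(t^2)}\le2aW(\bar s)\le D/16$. So (17) gives $t^2\ge t_k^2/2$, and hence $\ell(t^2)\ge\ell(t_k^2)/K$. The other bound on $\mu_k$ now gives
$$\frac{\eta\mu_k}D\le\frac{2Kt_k^2}{D^2\ell(t_k^2)}=\frac{\gamma_k}2.$$
Substituting this and $\xi/D\le\gamma_k/4$ into (17) proves (16).

**Step 4: a $C^\infty$ function.** Let $f_k$ be the convolution of $F_k$ with a smooth radial density supported in a ball of radius $\zeta\le\xi/4$. Then $f_N$ is $C^\infty$, convex and non-negative, and $f_N(x^*)=0$. For small $\zeta$, $f_N(0)\le2\bar s\le\Delta$.

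The function $\sqrt{F_N}$ is Lipschitz, and $t\mapsto\ln\ell(t^2)$ is uniformly continuous on $[0,\infty)$. So, for small $\zeta$, the value $\ell(F_N)$ varies by a factor of at most $2$ on every ball of radius $2\zeta$. On such a ball centred at $x$, we therefore have $\ell(F_N)\le2\ell(f_N(x))$. Lemma 5(c) gives $\|\nabla^2f_N(x)\|\le4\ell(f_N(x))$. By rotation invariance, one $\zeta$ works for all choices of the directions.

**Step 5: randomized methods.** Draw $(u_1,\dots,u_N)$ uniformly among orthonormal frames, and fix the method's random seed. Count the output as a final query, so that there are at most $N$ queries.

Consider the simulation that answers the $k$-th query $x_k$ using $f_k$. In this simulation, $x_k$ depends only on $u_1,\dots,u_{k-1}$. Conditionally on these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. So the conditional mean of $\langle u_j,x_k\rangle^2$ is at most $\|x_k\|^2/(d-N)$.

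Call the frame bad if some $k\le j\le N$ has $\|x_k\|\le B_0+\xi$ and $|\langle u_j,x_k\rangle|>\xi/2$. By Markov's inequality and a union bound, this has probability at most
$$\frac{4N^2(B_0+\xi)^2}{\xi^2(d-N)},$$
which is at most $1/2$ for large $d$.

If the frame is not bad, (16) gives $f_N=f_k\ge2\epsilon$ in a neighbourhood of each $x_k$. By induction, the simulation then coincides with the true run on $f_N$, and the output has sub-optimality at least $2\epsilon$. Averaging over the seed yields a fixed frame on which the method fails with probability at least $1/2$. ∎

## D Proofs for Sec. 5

In the upper bounds we assume $\delta(\theta_0)>\epsilon$, since otherwise $\theta_0$ is already a solution.

**Proof of Cor. 1.** Take $\ell(s)=H+L_1s$ and write $m=\ln(1+L_1s/H)$. Direct integration gives
$$\sqrt{L_1}\,W(s)=2\operatorname{arsinh}\sqrt{L_1s/H}\in[m,\ m+\ln4], \tag{18}$$
$$S(s)=H(2/\epsilon-1/s)+L_1\ln(2s/\epsilon).$$
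Since $L_1\epsilon\le H$, for $s\ge\epsilon$ we have $m\le\ln(2s/\epsilon)\le m+2H/(L_1\epsilon)$. Hence $S(s)\asymp H/\epsilon+L_1m$.

*Upper bound.* We have $m\le\Lambda$ and
$$\min\{\rho\sqrt{\lambda m},\ \rho^2/m^2\}\le(\rho\sqrt{\lambda m})^{4/5}(\rho^2/m^2)^{1/5}=\lambda^{2/5}\rho^{6/5}.$$
So, for $\lambda\le1$,
$$\mathcal T_\lambda\lesssim\lambda^{2/5}\Big(\sqrt{HR^2/\epsilon}+\min\{\rho\sqrt\Lambda,\rho^{6/5}\}\Big).$$
The sum in Thm. 1 is therefore bounded by a geometric series. By (3), $R/r_0\le8HR^2/\epsilon$, so $(1+I)^2\lesssim1+\sqrt{HR^2/\epsilon}$.

*Lower bound.* Take $s=\epsilon$ in (1) and use $W(\epsilon)\le2\sqrt{\epsilon/H}$. This gives $1+\mathcal T\gtrsim\sqrt{HR^2/\epsilon}\ge\rho$.

Next, let $m=\min\{\Lambda,\rho^{2/5}\}$. If $m\le1$, then $\rho\sqrt m\le\rho$ is already covered. Otherwise, the corresponding $s$ lies in $[\epsilon,\Delta]$, and
$$\mathcal T\gtrsim\min\{\rho\sqrt m,\ \rho^2/m^2\}=\rho\sqrt m=\min\{\rho\sqrt\Lambda,\rho^{6/5}\}.$$
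Apply Thm. 2 and add the constant $f^*$ to the hard function. When $H=L_0+L_1f^*$, the result satisfies $\|\nabla^2f\|\le L_0+L_1f$. ∎

**Proof of Cor. 2.** By Thm. 1 and 2, it suffices to evaluate $1+\mathcal T$. The case $p=1$ was computed above. For every $p$, taking $s=\epsilon$ gives $1+\mathcal T\gtrsim\sqrt{H_0R^2/\epsilon}$.

If $p<1$, then $S(s)\lesssim H_0/\epsilon+H_1\epsilon^{p-1}\lesssim H_0/\epsilon$ for all $s$. This proves the first case.

If $p>1$, then $S(s)\asymp H_0/\epsilon+H_1s^{p-1}$. For $s\le s_*$, this is $O(H_0/\epsilon)$. For $s\ge s_*$, we have $W(s)\asymp\sqrt{s_*/H_0}$, because $t^{-(p+1)/2}$ is integrable at infinity. Hence $R^2/W(s)^2\asymp\rho^2$ for these $s$. Finally, $R\sqrt{H_1s^{p-1}}=\rho\,(s/s_*)^{(p-1)/2}$. Taking the supremum over $s\le\Delta$ proves the third case. ∎

**Proof of Thm. 3.** Let $Z=\max\{1,\sqrt{L_cR^2/\epsilon},L_gR\}$. The algorithm does not use $L_c$ or $L_g$. We may therefore enlarge them so that $L_cR^2/\epsilon=L_g^2R^2=Z^2$.

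Fix a point $y$ with $G=\|\nabla f(y)\|>0$. Let $n=\nabla f(y)/G$ and $L=L_c+L_gG$. By Grönwall's inequality, $\|\nabla^2f\|\le e^{1/2}L\le2L$ within distance $1/(2L_g)$ of $y$. Since $G/(2L)\le1/(2L_g)$,
$$f(y-\sigma n)\le f(y)-\sigma G+L\sigma^2\le f(y)-\sigma G/2\qquad\text{for }0\le\sigma\le G/(2L). \tag{19}$$

In particular, $G^2\le4L\,\delta(y)$. This gives $L_gG\le L/2+2L_g^2\delta(y)$, and so $L\le2L_c+4L_g^2\delta(y)$. Thus Assn. 1 holds with $\ell(s)=2L_g^2(\epsilon+2s)$. By (3), $R/r_0\le24Z^2$, and hence $I\lesssim1+\ln Z$.

Consider a stalled run, with the notation of App. B.2, and let $x=Z/\sqrt T$. By Lemma 3, we may assume $J\ge0$. At a near failure at level $j$, (19) and (7) give
$$1/\tau_t\le4D(L_c/G_t+L_g)\le4D^2L_c/\bar e_j+4DL_g.$$
By (5), $D^2L_c/e_T\lesssim\lambda x^2$ and $DL_g\lesssim\lambda x$.

The identity (18) holds for every affine profile. Together with (9), it gives $\ln(s_J/\epsilon)\le2L_gW(s_J)\lesssim x$. Since $2^J\lambda\epsilon\le\bar e_J\le s_J$, we obtain $J\lesssim\ln(1/\lambda)+x$. Lemma 3 now yields
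$$T\lesssim\lambda x^2+(1+\lambda x)\big(1+\ln(1/\lambda)+x\big)\lesssim1+\ln(1/\lambda)+x+\lambda x^2.$$
Substituting $x=Z/\sqrt T$ gives $T\lesssim1+\ln(1/\lambda)+Z^{2/3}+\sqrt\lambda\,Z$.

Summing over the radii as in App. B.3 bounds the number of calls by
$$O\big((1+I)^2+(1+I)Z^{2/3}+Z\big)=O(Z).\qquad∎$$
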